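# How Many Measurements Replace Width? Exact Learning Times of Compressed Deep Linear Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deep linear network for low-rank recovery can be compressed by narrowing its hidden layers and initializing it from one singular value decomposition of the data. Kwon et al. observed that this compressed network needs fewer iterations than the wide one. We ask how many measurements that advantage requires, and answer exactly for gradient flow from small initialization in Gaussian matrix sensing. For targets of fixed rank with separated singular values, and every depth $L\ge3$, we compute the asymptotic time at which each component is learned. The formula covers all widths and arbitrarily large condition numbers. It gives a sharp sample threshold, proportional to the dimension times the squared condition number. Above the threshold the compressed network leads throughout training. Below it the wide network overtakes, possibly by an unbounded factor, although the restricted isometry constant tends to zero. With equal learning rates, spectral initialization never gains more than a factor $1.452$. Incremental learning is proved for both networks along the way.

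## 1 Introduction

Deep linear networks (DLNs) can recover a low-rank matrix from few measurements without knowing its rank [2], but each of their layers is a full $d\times d$ matrix. Kwon, Zhang, Song, Balzano and Qu [1] remove most of this cost. They reduce the hidden width to $\hat r$, initialize the outer layers with the leading singular vectors of a surrogate matrix, and train those two layers at $\alpha$ times the base rate. They report a smaller recovery error than the wide network at every iteration. Their supporting theorem concerns a fully observed target and assumes incremental learning. They suggest that the restricted isometry property (RIP) could extend it to matrix sensing.

Sampling, however, affects the two networks differently. The compressed network chooses its directions before training, when the sampling error is proportional to the whole target. The wide network keeps every direction available. By the time it turns to a weak component, the strong ones are fitted and their sampling error is gone. This raises a question: *how many measurements does one SVD need in order to replace the discarded width?*

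Let $s_r$ be the smallest nonzero singular value of the target $M$. In the simplest case, our asymptotic answer is the following.

> *At depth three with equal learning rates, a narrow spectrally initialized DLN stays ahead of the wide DLN when the number of Gaussian measurements exceeds $2.308\ldots\times d\,\|M\|_F^2/s_r^2$. Below this number it is overtaken.*

Our contributions are as follows.

- **Exact learning times under RIP.** We prove that components are learned one at a time, and express each learning time through two initial overlaps (Theorem 1). The isometry assumption does not involve the condition number.
- **A sharp threshold at every width.** For Gaussian measurements we compute the overlaps (Theorem 2) and determine when the error ordering of [1] holds (Corollary 1).
- **The role of the outer learning rate.** With $\alpha=1$, the possible gain is bounded and the possible loss is not. A rate $\alpha$ of order $\log(d/\hat r)$ is what compensates for a component that the surrogate misses (Corollary 2).

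**Notation and Organization.** We write $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, $|\cdot|$ for the Euclidean norm, and $W_{j:i}=W_j\cdots W_i$. Section 2 defines the networks, Section 3 states the results, and Section 4 evaluates them at depth three. Section 5 discusses related work. All proofs are in Appendix A.

## 2 Wide and Compressed Networks

### 2.1 Problem Setup

The target is $M=\sum_{k=1}^r s_ku_kv_k^\top\in\mathbb R^{d\times d}$, written in its SVD. Let $M_{\le k}$ be the sum of the first $k$ terms, and $M_{>k}=M-M_{\le k}$. Given sensing matrices $A_1,\dots,A_m$, put
$$\mathcal B(X)=\frac1m\sum_{i=1}^m\langle A_i,X\rangle A_i .$$
A network of depth $L$ and hidden width $\hat r$ represents $W=W_{L:1}$. We train it on the loss $\frac12\langle \mathcal B(W-M),W-M\rangle$ by the flow
$$\dot W_l=\alpha_l\,W_{L:l+1}^\top\,\mathcal B(M-W)\,W_{l-1:1}^\top, \tag{1}$$
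where $\alpha_1=\alpha_L=\alpha$ and all other $\alpha_l$ equal $1$. The $k$-th *learning time* is
$$T_k=\inf\{t:\sigma_k(W(t))\ge s_k/2\}.$$
Flow time corresponds to the iteration count at a common small step size.

### 2.2 The Two Initializations

We start from $W_l(0)=\epsilon O_l$, where $O_L$ and $O_1^\top$ have orthonormal columns and the other $O_l$ are orthogonal. Thus $W(0)=\epsilon^L\hat U\hat V^\top$, with $\hat U=O_L$ and $\hat V^\top=O_{L-1:1}$. We compare the two networks of [1].

- The **wide network** has $\hat r=d$, $\alpha=1$ and independent Haar matrices $O_l$.
- The **compressed network** has $r\le\hat r\le d$ and $O_l=I$ for $1<l<L$. The columns of $\hat U,\hat V$ are the top $\hat r$ singular vectors of the surrogate $\mathcal B(M)$.

In comparisons, a tilde marks the compressed network.

## 3 Theoretical Results

All results are asymptotic, in the following regime.

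**Assumption 1.** The dimension $d$ tends to infinity, while $r$, $L\ge3$, $\alpha\ge1$ and $\gamma\in(0,1)$ are fixed. The singular values satisfy $s_{k+1}\le(1-\gamma)s_k$ for $k<r$, and the initialization satisfies $d\epsilon^L=o(s_r)$.

All other quantities may depend on $d$. In particular, $s_1/s_r$ may grow arbitrarily fast.

### 3.1 The Learning Time of Each Component

We first define the function that gives the learning times. For $a>0$, $0\le b\le a$ and $a+b\le1$, put
$$\nu=\frac L2-1,\qquad \zeta=\frac{a+b}{\alpha},\qquad g(x)=(1+x)(1+\zeta x)^\nu .$$
Define
$$\tau_\alpha(a,b)=\frac1{2\alpha}\int_{-\beta}^\infty\frac{dx}{g(x)},\qquad\text{where}\quad \mathrm{p.v.}\!\int_{-\beta}^\infty\frac{dx}{x\,g(x)}=\log\frac ab. \tag{2}$$
The principal value decreases from $+\infty$ to $-\infty$ as $\beta$ runs over $(0,1)$, so $\beta$ is unique. We take $\beta=0$ when $b=0$, and set $\tau_\alpha(0,0)=\infty$.

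The initialization enters through the $2r$ vectors
$$\phi_{\pm k}=\tfrac12\big(\hat U^\top u_k\pm\hat V^\top v_k\big).$$
We say that it has *overlaps* $(a_k,b_k)$ if $|\phi_k|^2\to a_k$, $|\phi_{-k}|^2\to b_k\le a_k$, and all inner products between distinct $\phi$'s tend to zero. The number $a_k$ measures how much of component $k$ is initially present with the right sign, and $b_k$ how much with the wrong sign.

**Theorem 1.** *Let Assumption 1 hold, and suppose that*
$$\|\mathcal B(X)-X\|\le\delta\|X\|_*\quad\text{for all }X,\qquad \delta\to0. \tag{3}$$
*Suppose the initialization has overlaps $(a_k,b_k)$, and that $\tau_k=\tau_\alpha(a_k,b_k)$ is nondecreasing in $k$. Then, with $\tau_0=0$,*
$$\epsilon^{L-2}s_kT_k\to\tau_k\qquad\text{for every }1\le k\le r\text{ with }\tau_{k-1}<\infty .$$
*More precisely, set $\tau_{r+1}=\infty$ and $s_{r+1}=(1-\gamma)s_r$ by convention. Let $0\le k\le r$ with $\tau_k<\infty$, and fix $x>\tau_k$ and $x'<\tau_{k+1}$. Then:*

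*(a) $\sigma_{k+1}(W(t))=O(\epsilon^L)$, uniformly for $\epsilon^{L-2}t\le x'/s_{k+1}$.*

*(b) If $k\ge1$, then $\|W(t)-M_{\le k}\|_F=o(s_{k+1})$, uniformly for $x/s_k\le\epsilon^{L-2}t\le x'/s_{k+1}$.*

**Remarks.** Rank-two RIP with constant $\delta$ implies (3): polarize on pairs of rank-one matrices and sum over an SVD of $X$. Parts (a) and (b) establish incremental learning, which [1] takes as an assumption.

If $\delta s_1/s_r\to0$, then $\mathcal B(M)=M+o(s_r)$, and spectral initialization has the ideal overlaps $(1,0)$. The value $\tau_1(1,0)=1/(L-2)$ is the classical aligned learning time [3]. The next subsection describes what happens when only $\delta$ is small.

### 3.2 The Sample Cost of Spectral Initialization

Let the $A_i$ have independent $\mathcal N(0,1)$ entries, and suppose that
$$\frac md\to\infty,\qquad \frac{\hat r}d\to\rho\in[0,1],\qquad \frac{m\,s_k^2}{d\,\|M\|_F^2}\to\theta_k^2\in[0,\infty]. \tag{4}$$
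For $0\le\theta<\infty$, consider the probability measure
$$\pi_\theta(dx)=\frac{\sqrt{4-x^2}}{2\pi(1+\theta^2-\theta x)}\,\mathbf 1_{|x|<2}\,dx+(1-\theta^{-2})_+\,\delta_{\theta+1/\theta}.$$
Thus $\pi_0$ is the semicircle law. Choose $x_\rho\in[0,2]$ with $\pi_0([x_\rho,2])=\rho/2$, and put
$$a(\theta)=\pi_\theta([x_\rho,\infty)),\qquad b(\theta)=\pi_\theta((-\infty,-x_\rho]),$$
with $(a(\infty),b(\infty))=(1,0)$. Finally, define
$$\tau_{\rm w}=\tau_1(\tfrac12,\tfrac12),\qquad \tilde\tau(\theta)=\tau_\alpha(a(\theta),b(\theta)).$$

**Theorem 2.** *Under Assumption 1 and (4), the conclusions of Theorem 1 hold in probability, with $\tau_k=\tau_{\rm w}$ for the wide network and $\tau_k=\tilde\tau(\theta_k)$ for the compressed network. In particular,*
$$\tilde T_k/T_k\to\tilde\tau(\theta_k)/\tau_{\rm w}$$
*for every $k$ up to and including the first index, if any, at which the limit is infinite. The limit is infinite exactly when $\rho=0$ and $\theta_k\le1$.*

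The function $\tilde\tau$ is decreasing, so the comparison is decided by the single number
$$\theta_*=\theta_*(L,\alpha,\rho)=\inf\{\theta\ge0:\tilde\tau(\theta)\le\tau_{\rm w}\}.$$

**Corollary 1.** *In the setting of Theorem 2, the following hold in probability.*

*(a) If $\theta_r>\theta_*$, the compressed network learns every component first. For each fixed $x$, uniformly for $t\le x\,\epsilon^{2-L}/s_r$,*
$$\|\tilde W(t)-M\|_F\le(1+o(1))\,\|W(t)-M\|_F+o(s_r).$$

*(b) If $\theta_r<\theta_*$, let $k$ be the first index with $\theta_k<\theta_*$. The wide network learns component $k$ first. At $t=x\,\epsilon^{2-L}/s_k$, for every fixed $x>\tau_{\rm w}$ close enough to $\tau_{\rm w}$,*
$$\frac{\|\tilde W(t)-M\|_F}{\|W(t)-M\|_F}\ge\frac1{1-\gamma}-o(1).$$
*If $k=r$, this ratio tends to infinity.*

**Corollary 2.** *The threshold $\theta_*$ is always finite. Moreover:*

*(a) If $\rho=0$, then $\theta_*>1$ for every $\alpha$.*

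*(b) If $\alpha=1$, then $\theta_*>0$ for every $\rho<1$, and $\theta_*=0$ for $\rho=1$.*

*(c) If $\alpha=1$, the largest speed-up $\tau_{\rm w}/\tilde\tau$ is $c_L=(L-2)\tau_{\rm w}$. For every $L$ we have $1<c_L<c_\infty$, and $c_L\to c_\infty$ as $L\to\infty$. Here $c_\infty=1.4513\ldots$ is the positive zero of the logarithmic integral.*

*(d) For fixed $\theta<1$, uniformly in $\alpha\ge1$ and $\rho\in(0,1]$,*
$$2\alpha\,\tilde\tau(\theta)=\log(\alpha/\rho)+O(1).$$

**Remarks.** The critical number of measurements is
$$m_*=\theta_*^2\;d\,\|M\|_F^2/s_r^2 .$$
By contrast, the limiting times of the wide network need only $m/d\to\infty$. The ordering of [1] therefore does not follow from RIP with any constant that is independent of the condition number.

By (b), discarding any fixed fraction of the width has a sample cost when the learning rates are equal. By (d), the break-even outer rate for a missed component is $(1+o(1))\log(1/\rho)/(2\tau_{\rm w})$ as $\rho\to0$.

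## 4 Examples at Depth Three

For $L=3$, the depth used in the experiments of [1], the integrals in (2) are elementary. The numbers below are evaluations of these formulas, not simulations.

**Wide Network.** The constant $\tau_{\rm w}$ solves $\tau\tanh\tau=1$, so $\tau_{\rm w}=1.19967\ldots$

**Narrow Network.** For $\rho=0$ we have $a(\theta)=(1-\theta^{-2})_+$ and $b(\theta)=0$. For $\theta>1$ this gives
$$\tilde\tau(\theta)=\frac{\operatorname{artanh}z}{\alpha z},\qquad z=\sqrt{1-a(\theta)/\alpha}.$$
With $\alpha=1$, this is $\theta\operatorname{artanh}(1/\theta)$, and $\theta_*^2=2.308\ldots$

| $m s_k^2/(d\lVert M\rVert_F^2)$ | $\le1$ | $1.1$ | $1.5$ | $2.308$ | $4$ | $\infty$ |
|---|---|---|---|---|---|---|
| $\lim\tilde T_k/T_k$ | $\infty$ | $1.63$ | $1.17$ | $1.00$ | $0.92$ | $0.83$ |

**An Unbounded Gap.** Take $r=2$, $s_1=1$, $s_2=d^{-1/4}$ and $m=\lceil d^{5/4}\rceil$. The wide network has error $o(s_2)$ at time $1.2/(\epsilon s_2)$. For any width $\hat r=o(d)$ and any fixed $\alpha$, the compressed network still lacks the second component at every fixed multiple of that time.

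## 5 Conclusion

We have determined how measurements, width and the outer learning rate substitute for one another in a compressed DLN. The comparison concerns iteration counts, so the lower cost per iteration of the compressed network remains. Our results are consistent with the ablation in [1], where the iteration advantage in matrix completion disappears for $\alpha\le1$. They do not cover matrix completion itself, repeated singular values, bounded $m/d$, or the components that follow the first infinite $\tau_k$. We close with the nearest earlier work.

**Incremental Learning.** Aligned or commuting initializations reduce training to scalar equations [3, 4]. The picture of successive rank increases for general small initialization was developed in [5, 6], and proved for symmetric two-layer sensing under RIP in [7]. Recent work determines the order of the first escape time in deeper models [8, 9]. Martin, Bach and Biroli [10] solve a whitened two-layer model at proportional width, where the leading learning times do not depend on the initial overlap. At depth at least three, alignment and escape share a time scale, and the overlaps enter the leading constant. We know of no earlier computation of these constants for successive components in deep matrix sensing.

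**Compression of Linear Networks.** Yaras et al. [11, 12] show that, under full observation, a wide orthogonal network learns inside a subspace of dimension $2r$. Our decomposition into blocks refines this idea. They also observe empirically that width lowers the iteration count, and that sampling misaligns subspaces computed at initialization [12]. Theorem 2 quantifies both effects for the method of [1].

**Spectral Methods and Other Tools.** It is known that one-shot spectral methods pay for the condition number and that stagewise methods can avoid this [13]. The transition at $\theta=1$ is the Baik–Ben Arous–Péché transition [14, 15], and the measure $\pi_\theta$ is known [16]. Our threshold $\theta_*$ comes from the training dynamics, and lies strictly above that transition for narrow networks. Lemma 1 adapts the conservation laws and singular vector equations of [17, 2]. Lemma 2 uses Jacobi's elliptic coordinates, as in the theory of rank-one perturbations [18].

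## Appendix A: Proofs

Replacing $(W_l,M,t)$ by $(W_l/\epsilon,\ M/\epsilon^L,\ \epsilon^{2L-2}t)$ preserves both (1) and the quantity $\epsilon^{L-2}s_kt$. We therefore assume throughout that
$$\epsilon=1,\qquad d=o(s_r).$$
The constants $c,C$, and those in $\lesssim$ and $\asymp$, depend only on $r,L,\alpha,\gamma$. Matrix errors are in operator norm unless stated otherwise.

We work with symmetric dilations. Put
$$\mathcal D(X)=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix},\qquad J=\begin{pmatrix}I&0\\0&-I\end{pmatrix},\qquad e_{\pm k}=\frac1{\sqrt2}\begin{pmatrix}u_k\\ \pm v_k\end{pmatrix}.$$
Let $S,S_{\le k},S_{>k}$ be the dilations of $M,M_{\le k},M_{>k}$. The state of the network is $Z=(P,H)$, where
$$P=\operatorname{diag}(W_LW_L^\top,\ W_1^\top W_1),\qquad H=\mathcal D(W).$$
Finally, let $q(p)=1+(p-1)/\alpha$ and $h(p)=p\,q(p)^\nu$. Since $\alpha\ge1$,
$$1\le p\,h'(p)/h(p)\le L/2\qquad(p>0). \tag{5}$$

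### A.1 Deferred Proofs for Learning Times

**Roadmap.** Lemma 1 gives a closed equation for $Z$. Lemma 2 solves it for one component under a constant residual. Lemmas 3 and 4 show that a component, once large, is fitted quickly and barely disturbs the others. Theorem 1 then follows by induction.

**Lemma 1.** *Run (1) with any continuous residual $E(t)$ in place of $\mathcal B(M-W)$, and let $R=\mathcal D(E)$. Then $|H|=h(P)$ and $\dot Z=F(Z;R)$, where $F$ is given by*
$$\dot P=\alpha(RH+HR),$$
$$\dot H=\alpha Pq(P)^{L-2}R+\alpha RPq(P)^{L-2}+\sum_{j=0}^{L-3}Pq(P)^j\,R\,Pq(P)^{L-3-j}.$$
*In an orthonormal basis with $Hw_i=\lambda_iw_i$ and $Pw_i=p_iw_i$, write $R_{ij}=w_i^\top Rw_j$. Then*
$$w_i^\top\dot Hw_j=K(p_i,p_j)R_{ij},\qquad K(p,p')=\alpha\,\frac{h(p)^2-h(p')^2}{p-p'}.$$
*The polynomial $K$ is nonnegative and nondecreasing in each argument on $[0,\infty)^2$. If $\lambda_i$ is simple and $p_j\ne p_i$, then*
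$$\dot\lambda_i=K(p_i,p_i)R_{ii},\qquad w_j^\top\dot w_i=\alpha\,\frac{\lambda_i+\lambda_j}{p_i-p_j}\,R_{ij}. \tag{6}$$

*Proof.* Differentiation shows that $\alpha_{l+1}^{-1}W_{l+1}^\top W_{l+1}-\alpha_l^{-1}W_lW_l^\top$ is constant. Hence
$$W_{L-1}W_{L-1}^\top=q(W_L^\top W_L),\qquad W_2^\top W_2=q(W_1W_1^\top),$$
and $W_{l+1}^\top W_{l+1}=W_lW_l^\top$ for $2\le l\le L-2$.

Let $P_L=W_LW_L^\top$ and $P_1=W_1^\top W_1$. These relations give
$$W_{L:l}W_{L:l}^\top=P_L\,q(P_L)^{L-l}\quad(l\ge2),\qquad W_{l:1}^\top W_{l:1}=P_1\,q(P_1)^{l-1}\quad(l\le L-1).$$
They also give $W_L^\top W_LW_{L-1:2}=W_{L-1:2}W_1W_1^\top$. Therefore $WW^\top=h(P_L)^2$ and $W^\top W=h(P_1)^2$, which is $|H|=h(P)$.

The product rule now yields $F$. Summing the geometric series, with $q(p)-q(p')=(p-p')/\alpha$, yields $K$. Its sign and monotonicity can be read from the unsummed form. Equation (6) is first-order perturbation theory, using $\lambda_i^2=h(p_i)^2$. ∎

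**Lemma 2.** *Let $a>0$ and $e=(\sqrt a,\sqrt b,\sqrt{1-a-b})^\top$. On $\mathbb R^3$, solve $\dot Z=F(Z;ee^\top)$ from*
$$P(0)=\operatorname{diag}(1,1,0),\qquad H(0)=\operatorname{diag}(1,-1,0).$$
*The maximal interval of existence is $[0,\tau_\alpha(a,b))$. At its end, the largest eigenvalue of $H$ tends to infinity and its eigenvector tends to $\pm e$. The other eigenvalues stay in $[-1,0]$.*

*Proof.* Consider a network of width two with $W(0)=H(0)$ and constant residual $ee^\top$. Its equations are invariant under $(P_L,P_1,W)\mapsto(P_1,P_L,W^\top)$. By uniqueness, $P_L=P_1$, $W=W^\top$, and $(P_L,W)$ is the solution in the statement. In particular, $|H|=h(P)$ and $H$ has rank at most two.

Write the eigenvalues of $H$ as $h(p_1),-h(p_2),0$. Let $n_1,n_2$ be the squared coordinates of $e$ along the first two eigenvectors. Then
$$\dot p_1=2\alpha h(p_1)n_1,\qquad \dot p_2=-2\alpha h(p_2)n_2.$$
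Since $n_1(0)=a>0$ and $h(p)\le p$ on $[0,1]$, we have $p_1>1\ge p_2>0$ for $t>0$.

The equation for $\dot P$ shows that the compression of $P$ to $e^\perp$ is constant. Its eigenvalues are $1$ and $1-\ell$, where $\ell=a+b$. By Cramer's rule,
$$e^\top(p-P)^{-1}e=\frac{(p-1)(p-1+\ell)}{p(p-p_1)(p-p_2)}.$$
Put $p_1=1+\ell X$ and $p_2=1-\ell Y$. Taking residues gives
$$n_1=\frac{\ell X(1+X)}{p_1(X+Y)},\qquad n_2=\frac{\ell Y(1-Y)}{p_2(X+Y)}.$$
Consequently,
$$\dot X=2\alpha\frac{X\,g(X)}{X+Y},\qquad \dot Y=2\alpha\frac{Y\,g(-Y)}{X+Y}. \tag{7}$$

As $t\downarrow0$, we have $X,Y\to0$ and $Y/X\to b/a$. If $b=0$, the second coordinate decouples and $Y\equiv0$. Differentiating and using (7) verifies
$$\int_{-Y}^X\frac{dx}{g(x)}=2\alpha t,\qquad \mathrm{p.v.}\!\int_{-Y}^X\frac{dx}{x\,g(x)}=\log\frac ab\quad(\text{if }b>0). \tag{8}$$
The second identity keeps $Y\le\beta<1$. The first then bounds the existence time, so $X\to\infty$ at its end. It follows that $Y\to\beta$, $t\to\tau_\alpha(a,b)$ and $n_1\to1$. ∎

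We now return to the sensing flow, so that $R=\mathcal D(\mathcal B(M-W))$. Write
$$\hat S=R+H=S+N.$$
Thus the network is fitting a moving target $\hat S$. By (3),
$$\|N\|\le\delta\|M-W\|_*,\qquad \|\dot N\|\le\delta\|\dot W\|_* . \tag{9}$$

Let $\sigma_i=h(p_i)$ be the singular values of $W$ in decreasing order. Let $w_i$ and $w_{-i}=Jw_i$ be unit eigenvectors of $H$ for $\pm\sigma_i$. Let $\Pi_i$ project onto the orthogonal complement of $w_{\pm1},\dots,w_{\pm i}$, with $\Pi_0=I$. Define
$$\hat s_i=w_i^\top\hat Sw_i,\qquad \mu_i=|\Pi_iRw_i|=|\Pi_i\hat Sw_i|,\qquad \Delta_k=\sum_{i=1}^k\big(\mu_i+|\hat s_i-\sigma_i|\big).$$
Since $JRJ=-R$, we have $R_{i,-i}=0$ and $|\Pi_iRw_{-i}|=\mu_i$. Hence $\|R-\Pi_kR\Pi_k\|\lesssim\Delta_k$.

**Lemma 3.** *Let $0\le k\le r$. If $\delta$ and $\max_{1\le i\le k}|w_i-e_i|$ are below a sufficiently small constant, then*
$$\|N\|\lesssim\delta\,(\Delta_k+s_{k+1}+d\sigma_{k+1}), \tag{10}$$
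$$\|\Pi_i\hat S\Pi_i-S_{>i}\|\lesssim\sum_{j=1}^i\mu_j+\|N\|\qquad(0\le i\le k), \tag{11}$$
$$\|W-M_{\le k}\|_*\lesssim\Delta_k+\|N\|+d\sigma_{k+1}. \tag{12}$$

*Proof.* Inequality (11) is trivial for $i=0$. For $i\ge1$, write $\Pi=\Pi_i$, and let $\Pi^*$ project onto the orthogonal complement of $e_{\pm1},\dots,e_{\pm i}$. We may assume $\vartheta=\|\Pi-\Pi^*\|\le\gamma/2$. The two projections have equal rank, so
$$\|\Pi S_{\le i}\|\ge s_i\vartheta,\qquad \|\Pi S_{\le i}\Pi\|\le\vartheta\|\Pi S_{\le i}\|,\qquad \|S_{>i}(I-\Pi)\|\le(1-\gamma)s_i\vartheta .$$
Using also $\Pi H(I-\Pi)=0$, we obtain
$$(\gamma-\vartheta)\|\Pi S_{\le i}\|\le\|\Pi S(I-\Pi)\|\le2\sum_{j=1}^i\mu_j+\|N\|.$$
Since $\|\Pi S\Pi-S_{>i}\|\le\|\Pi S_{\le i}\|+2s_i\vartheta\le3\|\Pi S_{\le i}\|$, this proves (11).

Next,
$$H-\Pi_kH=(\hat S-\Pi_k\hat S\Pi_k)-(R-\Pi_kR\Pi_k).$$
By (11), this differs from $S_{\le k}$ by a matrix of norm $\lesssim\Delta_k+\|N\|$. The difference has rank at most $4k$, and $\|\Pi_kH\|_*\le2d\sigma_{k+1}$. This proves (12). Inserting (12) into (9) and absorbing the term $C\delta\|N\|$ proves (10). ∎

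Call a sequence of times $t_k$ a *$k$-th escape time* if, at $t=t_k$,
$$\sigma_k\to\infty,\qquad d\sigma_k=o(s_r),\qquad \Delta_{k-1}=o(s_r),\qquad |w_i-e_i|\to0\quad(1\le i\le k).$$

**Lemma 4.** *Let $t_k$ be a $k$-th escape time, with $1\le k\le r$. Let $\mathcal I$ be an interval that starts at $t_k$, has length $O(1/s_{k+1})$, and on which $\sigma_{k+1}=O(1)$. Then $\sigma_1,\dots,\sigma_k$ are simple on $\mathcal I$, and*
$$\sum_{i=1}^k\int_{\mathcal I}|\dot w_i|\,dt=o(1),\qquad \int_{\mathcal I}\Delta_k\,dt=o(1).$$
*Moreover, there is $t_k'=t_k+o(1/s_k)$ such that $\Delta_k=o(s_r)$ uniformly on $\mathcal I\cap[t_k',\infty)$.*

*Proof.* **Bootstrap conditions.** At $t_k$, Lemma 3 with index $k-1$ gives
$$W=M_{\le k-1}+o(s_k),\qquad \Pi_{k-1}\hat S\Pi_{k-1}=S_{>k-1}+o(s_k).$$
Since $|w_k-e_k|\to0$, it follows that $\hat s_i=s_i+o(s_k)$ and $\mu_i=o(s_k)$ for all $i\le k$. Also $\Delta_k=(1+o(1))s_k$.

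Fix a small constant $\eta$. We work on the maximal initial part of $\mathcal I$ on which $\sigma_1,\dots,\sigma_k$ are simple and, for all $i\le k$,
$$|w_i-e_i|\le\eta,\qquad |\hat s_i-s_i|\le\eta s_k,\qquad \mu_i\le\eta s_k,\qquad \Delta_k\le2s_k. \tag{13}$$
The constants below do not depend on $\eta$.

By (6), $\dot\sigma_i=K(p_i,p_i)(\hat s_i-\sigma_i)$. Hence $|\sigma_i-s_i|\le\eta s_k$ for $i<k$, and $\sigma_k(t_k)\le\sigma_k\le(1+\eta)s_k$. Thus $\sigma_{i+1}\le(1-\gamma/2)\sigma_i$ for $i\le k$, so simplicity persists. By (5), also $p_{i+1}\le(1-c)p_i$.

Put $\omega_i=\sigma_i/p_i\asymp\sigma_i^{1-2/L}$. Then $K(p_i,p_i)\asymp\sigma_i\omega_i$. Lemma 3 gives
$$\|N\|=o(s_k),\qquad \|\Pi_i\hat S\Pi_i\|\le(1-\gamma+C\eta)s_i\quad(1\le i\le k).$$

**Contraction of the off-diagonal residual.** Let $f_i=\Pi_i\hat Sw_i$, so that $|f_i|=\mu_i$. By (6),
$$\Pi_i\dot w_i=D_if_i,\qquad D_i=\alpha(\sigma_i+H)(p_i-P)^{-1}\ \text{ on }\operatorname{ran}\Pi_i.$$
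The spectral gaps give $c\omega_i\preceq D_i\preceq C\omega_i$. For $1\le j<i$, both $|w_{\pm j}^\top\dot w_i|$ and $|\Pi_i\dot w_{\pm j}|$ are $\lesssim\omega_j\mu_j$. Also $w_{\pm i}^\top\dot w_i=0$. Differentiating $f_i$ therefore gives
$$\mu_i\dot\mu_i\le-f_i^\top(\hat s_i-\Pi_i\hat S\Pi_i)D_if_i+\mu_i\Big(\|\dot N\|+C\sum_{j<i}\omega_j\mu_j^2\Big).$$

Split $\operatorname{ran}\Pi_i$ into $\operatorname{ran}\Pi_k$ and the lines spanned by $w_{\pm j}$, $i<j\le k$. With respect to this splitting, $\Pi_i\hat S\Pi_i$ is block diagonal up to an error $C\eta s_k$. The operator $D_i$ is scalar on each block up to an error $o(\omega_i)$, because $\sigma_{k+1}=O(1)$ and $\sigma_i\to\infty$. These two approximations commute. For small $\eta$, the quadratic form is therefore at least $cs_i\omega_i\mu_i^2$.

Define
$$V_1=\sum_{i=1}^k s_i\omega_i\mu_i,\qquad V_2=\sum_{i=1}^k|\dot\sigma_i|.$$
By (13), $\sum_{j\le k}\omega_j\mu_j^2\le\eta V_1$. We conclude that, almost everywhere,
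$$\frac d{dt}\sum_{i=1}^k\mu_i\le-cV_1+k\|\dot N\|,\qquad \Big|\frac{d\hat s_i}{dt}\Big|\le C\eta V_1+\|\dot N\|. \tag{14}$$
The second bound follows from $d\hat s_i/dt=w_i^\top\dot Nw_i+2\dot w_i^\top\hat Sw_i$.

**Total variation of the moving target.** By Lemma 1,
$$\|\dot H-\Pi_k\dot H\Pi_k\|_*\lesssim V_1+V_2.$$
Since $\Pi_kP=O(1)$ and $\Pi_kR\Pi_k=O(s_k)$, we also have $\|\Pi_k\dot H\Pi_k\|_*=O(ds_k)$. So (9) gives
$$\|\dot N\|\le C\delta(V_1+V_2)+O(ds_k).$$
The derivative $\dot\sigma_i$ has the sign of $\hat s_i-\sigma_i$. Hence $\frac d{dt}|\hat s_i-\sigma_i|\le-|\dot\sigma_i|+|d\hat s_i/dt|$. Combining this with (14), for small $\eta$ we get
$$\dot\Delta_k\le-c(V_1+V_2)+O(ds_k). \tag{15}$$

The last term has integral $O(ds_k/s_{k+1})=o(s_k)$. Therefore
$$\Delta_k\le(1+o(1))s_k,\qquad \int(V_1+V_2)\,dt=O(s_k),\qquad \int\|\dot N\|\,dt=o(s_k).$$
Returning to (14), we find that $\sum_i\mu_i$, $\int V_1\,dt$ and the total variation of each $\hat s_i$ are all $o(s_k)$. Since $|\dot w_i|\lesssim V_1/s_k$, we get $\int|\dot w_i|\,dt=o(1)$. Every condition in (13) is strictly improved, so these bounds hold on all of $\mathcal I$.

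**Relaxation.** While $\sigma_k\le s_k/2$, we have $\dot\sigma_k\ge cs_k\sigma_k^{2-2/L}$. This phase lasts at most $C\sigma_k(t_k)^{2/L-1}/s_k=o(1/s_k)$.

Afterwards $\sigma_k\ge s_k/2$, so $V_1+V_2\ge cs_k^{2-2/L}\Delta_k$. By (15), after a further time $Cs_k^{2/L-2}\log s_k=o(1/s_k)$, we have $\Delta_k=O(d)=o(s_r)$. This defines $t_k'$. Finally,
$$\int_{\mathcal I}\Delta_k\,dt\le2s_k\cdot o(1/s_k)+o(s_r)\cdot O(1/s_{k+1})=o(1).\qquad∎$$

**Proof of Theorem 1.** We compare the unfitted part of the network with a direct sum of solutions from Lemma 2.

**The model.** Let $\Gamma_+,\Gamma_-,\Gamma_0$ be the eigenprojections of $H(0)$ for the eigenvalues $1,-1,0$. Then
$$e_i^\top\Gamma_+e_j=\langle\phi_i,\phi_j\rangle,\qquad \Gamma_-=J\Gamma_+J,\qquad \Gamma_0=I-\Gamma_+-\Gamma_-.$$
So the vectors $\Gamma_+e_j,\Gamma_-e_j,\Gamma_0e_j$, for $1\le|j|\le r$, are asymptotically orthogonal. For $j>0$, their squared norms tend to $a_j,\ b_j,\ 1-a_j-b_j$. For the index $-j$, the first two limits are exchanged.

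Discard the vectors whose norms tend to zero, and orthonormalize the rest within each eigenspace. We obtain mutually orthogonal $Z(0)$-invariant spaces $\mathcal X_j$ of dimension at most three. Each contains a unit vector $\bar e_j=e_j+o(1)$ whose squared coordinates are exactly the limiting ones. Put
$$\bar S_{>k}=\sum_{j=k+1}^r s_j(\bar e_j\bar e_j^\top-\bar e_{-j}\bar e_{-j}^\top)=S_{>k}+o(s_{k+1}).$$

For $j>0$, let $Z_j$ be the solution of Lemma 2 on $\mathcal X_j$. Coordinates of weight zero decouple and are omitted. If $a_j=0$, take $Z_j\equiv0$. Let $Z_{-j}$ be the copy on $\mathcal X_{-j}$ obtained from the symmetry $(P,H,R)\mapsto(P,-H,-R)$. For any constant pair $C_k$ of symmetric matrices on the orthogonal complement of $\bigoplus_{|j|>k}\mathcal X_j$, the function
$$\bar Z^{(k)}(t)=C_k\oplus\bigoplus_{k<|j|\le r}Z_j(s_{|j|}t)$$
solves $\dot Z=F(Z;\bar S_{>k})$. We compare it with $Z^{(k)}=(\Pi_kP,\Pi_kH)$.

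**Inductive hypothesis.** For $k\ge1$ with $\tau_k<\infty$, there is a $k$-th escape time $t_k=(\tau_k+o(1))/s_k$ such that:

- $\sigma_{k+1}=O(1)$ on $[0,t_k]$;
- $Z^{(k)}(t_k)=\bar Z^{(k)}(t_k)+o(1)$ for some $C_k=O(1)$.

**Base case.** For $k=0$, both listed properties hold at $t_0=0$. In the next step Lemma 4 is then unnecessary, because $\Pi_0=I$ and $\Delta_0=0$.

**Inductive step (plateau).** Fix $x'$ with $(1-\gamma)\tau_k<x'<\tau_{k+1}$. On $[t_k,x'/s_{k+1}]$, the model is bounded by a constant $\Lambda$. Let $\mathcal I$ be this interval, stopped if $\sigma_{k+1}$ reaches $\Lambda+1$. Lemma 4 applies on $\mathcal I$. Since $\Pi_k$ commutes with $P$ and $H$,
$$\dot Z^{(k)}=F(Z^{(k)};\Pi_kR\Pi_k)+O(\|\dot\Pi_k\|).$$
By Lemma 3,
$$\|\Pi_kR\Pi_k-\bar S_{>k}\|\le C\Delta_k+o(s_{k+1}).$$
By Lemma 4, both this bound and $\|\dot\Pi_k\|$ have integral $o(1)$ over $\mathcal I$.

The map $F$ is linear in $R$ and polynomial in $Z$. So $F(\cdot\,;\bar S_{>k})$ has Lipschitz constant $O(s_{k+1})$ on bounded sets, independently of $d$. Grönwall's inequality gives
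$$\sup_{\mathcal I}\|Z^{(k)}-\bar Z^{(k)}\|=o(1). \tag{16}$$
Hence the stopping does not occur, which proves (a). Part (b) follows from (10), (12) and the bound $\Delta_k=o(s_r)$ after $t_k'$.

**Inductive step (next escape).** Suppose $k<r$ and $\tau_{k+1}<\infty$. For each fixed $x'$ as above, we have (16), and at time $x'/s_{k+1}$,
$$\Delta_k=o(s_r),\qquad |w_i-e_i|\to0\quad(i\le k),\qquad d\,\|\bar Z^{(k)}\|=o(s_r).$$
By a diagonal argument, all of these remain true when $x'$ increases to $\tau_{k+1}$ slowly enough with $d$. Put $t_{k+1}=x'/s_{k+1}$ for such a sequence.

For $j\ge k+2$ we have $s_jt_{k+1}\le(1-\gamma)\tau_{k+1}<\tau_j$, so the blocks $\pm j$ stay bounded. By Lemma 2, exactly two eigenvalues of the model's $H$ become unbounded. At $t_{k+1}$ they tend to $\pm\infty$, with eigenvectors $e_{\pm(k+1)}+o(1)$.

By (16) and Weyl's inequality, $\sigma_{k+2}=O(1)$ up to time $t_{k+1}$. At that time, $\sigma_{k+1}\to\infty$ and $d\sigma_{k+1}=o(s_r)$. By the Davis–Kahan theorem, $w_{\pm(k+1)}$ differ from the two model eigenvectors by $o(1/\sigma_{k+1})$, up to sign. So $t_{k+1}$ is an escape time.

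Both states in (16) have norm $O(\sigma_{k+1})$ at $t_{k+1}$. Removing these eigenvectors from each therefore leaves an error $o(1)$. What remains of the blocks $\pm(k+1)$ has norm at most one, and we absorb it into $C_{k+1}$. This completes the induction.

Finally, (a) with index $k-1$ gives $\liminf s_kT_k\ge\tau_k$. If $\tau_k<\infty$, apply (b) with $x$ slightly above $\tau_k$ and $x'=(1-\gamma)x$. This gives $\limsup s_kT_k\le\tau_k$. ∎

### A.2 Deferred Proofs for Gaussian Measurements

We use two standard results.

- For every $\delta>0$ there is $C_\delta$ such that, when $m\ge C_\delta d$, normalized Gaussian measurements have rank-two RIP constant at most $\delta$ with probability tending to one [19].
- If $G$ is a $d\times d$ standard Gaussian matrix, then in probability the empirical spectral measure of $\mathcal G=\mathcal D(G/\sqrt d)$ tends to $\pi_0$, and $\|\mathcal G\|\to2$ [20].

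**Proof of Theorem 2.** We verify the hypotheses of Theorem 1 in probability. This suffices, by passing to almost surely convergent subsequences. The first result above gives (3). Lemma 6 below gives the monotonicity of $\tau_k$. It remains to compute the overlaps.

**Wide network.** Here $\hat U\hat V^\top$ is Haar distributed, so $u_j^\top\hat U\hat V^\top v_k\to0$ for all $j,k$. The overlaps are $(\frac12,\frac12)$.

**Compressed network.** Write $A_i=\xi_iM/\|M\|_F+A_i^\perp$ with $\langle A_i^\perp,M\rangle=0$, and let $\xi=(\xi_1,\dots,\xi_m)$. With an additional independent standard Gaussian $\xi_0$, the matrix
$$G=\frac{\xi_0M}{\|M\|_F}+\frac1{|\xi|}\sum_{i=1}^m\xi_iA_i^\perp$$
is standard Gaussian. The surrogate is a positive multiple of
$$\frac G{\sqrt d}+\frac{|\xi|-\xi_0}{\sqrt d\,\|M\|_F}\,M .$$
Its dilation is $\mathcal Y=\mathcal G+\mathcal E\Theta\mathcal E^\top$. Here $\mathcal E$ has columns $e_{\pm k}$, and $\Theta$ is diagonal with entries tending to $\pm\theta_k$. The matrix $\Gamma_+$ projects onto the top $\hat r$ eigenvectors of $\mathcal Y$.

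For every $\eta>0$, with probability tending to one,
$$\mathbf 1_{(x_\rho+\eta,\infty)}(\mathcal Y)\preceq\Gamma_+\preceq\mathbf 1_{(x_\rho-\eta,\infty)}(\mathcal Y). \tag{17}$$
Indeed, a perturbation of bounded rank does not change the limiting spectral measure. For the left inequality when $\rho=0$, we also use $\hat r\ge r$ and $\lambda_{r+1}(\mathcal Y)\le\|\mathcal G\|$.

Let $\mathfrak m(z)=\int(z-x)^{-1}\pi_0(dx)$ for $\operatorname{Im}z>0$. We may write $G$ with left and right singular vector matrices that are Haar distributed, and independent of each other and of the singular values. Given the singular values, each entry of $\mathcal E^\top(z-\mathcal G)^{-1}\mathcal E$ then has variance $O(1/d)$, and the mean matrix tends to $\mathfrak m(z)I$. Since $\operatorname{Im}(1/\mathfrak m(z))>0$, the resolvent identity gives, uniformly in $\Theta$,
$$\mathcal E^\top(z-\mathcal Y)^{-1}\mathcal E=(\mathfrak m(z)^{-1}-\Theta)^{-1}+o(1).$$

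The function $(\mathfrak m^{-1}-\theta)^{-1}$ is the Stieltjes transform of $\pi_\theta$. Its density follows from $|\mathfrak m|=1$ and $\operatorname{Re}\mathfrak m=x/2$ on $[-2,2]$, and its atom follows from $z=\mathfrak m+1/\mathfrak m$. Replacing $\theta$ by $-\theta$ reflects the measure. Neither measure has an atom at $x_\rho$.

Now apply (17) to the vectors $e_i$ and $e_i+e_j$. On the indices with finite $\theta_k$, the matrix $\mathcal E^\top\Gamma_+\mathcal E$ tends to the diagonal matrix with entries $a(\theta_k)$ and $b(\theta_k)$.

If $\theta_k=\infty$, use $|(\mathcal Y-\Theta_{jj})e_j|\le\|\mathcal G\|$ for $j=\pm k$. With (17), this gives $\Gamma_+e_k-e_k\to0$ and $\Gamma_+e_{-k}\to0$, which determines the remaining entries.

Finally, $\tilde\tau(\theta)=\infty$ exactly when $a(\theta)=0$, that is, when $\rho=0$ and $\theta\le1$. ∎

**Proof of Corollary 1.** (a) By Lemma 6, we can choose $x_0$ with $\tilde\tau(\theta_k)<x_0<\tau_{\rm w}$ for all $k$. The ordering of the learning times follows from Theorem 2.

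Let $E=\tilde W-M$. Theorem 1(a) with $k=r$ gives $\|E\|_*\le\sqrt{2r}\,\|E\|_F+o(s_r)$ for $t\le x/s_r$. By (3),
$$\langle\mathcal B(E),E\rangle^{1/2}=(1+o(1))\|E\|_F+o(s_r).$$
The left side is nonincreasing along the flow. So Theorem 1(b) gives
$$\|E(t)\|_F\le(1+o(1))\|M_{>k}\|_F+o(s_r)\qquad\text{for }x_0/s_k\le t\le x/s_r.$$
For $k=0$, this bound holds from $t=0$.

For $k<r$ and $t\le x_0/s_{k+1}$, the wide network has $\sigma_{k+1}=O(1)$. By Mirsky's inequality, its error is at least $(1-o(1))\|M_{>k}\|_F$. Combining the two bounds on consecutive intervals proves (a).

(b) All indices before $k$ have finite $\tilde\tau$, and $\tilde\tau(\theta_k)>\tau_{\rm w}$. Take
$$\tau_{\rm w}<x<\min\{\tilde\tau(\theta_k),\ \tau_{\rm w}/(1-\gamma)\}.$$
At $t=x/s_k$, the wide error is $\|M_{>k}\|_F+o(s_k)$ by Theorem 1(b). The compressed error is at least $\|M_{>k-1}\|_F-o(s_k)$ by Theorem 1(a). The claim follows from $\|M_{>k}\|_F\le(1-\gamma)\|M_{>k-1}\|_F$ and $M_{>r}=0$. ∎

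**Proof of Corollary 2.** A change of variables and Lemma 5 below give
$$\tilde\tau(\infty)=\frac12\int_0^\infty\frac{dy}{(1+\alpha y)(1+y)^\nu}\le\frac1{L-2}=\tau_1(1,0)<\tau_{\rm w}.$$
By continuity, $\theta_*<\infty$.

(a) When $\rho=0$, we have $\tilde\tau(1)=\infty$, and continuity applies.

(b) When $\alpha=1$, we have $\tilde\tau(0)=\tau_1(\rho/2,\rho/2)$. This equals $\tau_{\rm w}$ for $\rho=1$, and exceeds it for $\rho<1$ by Lemma 5.

(c) The largest speed-up is attained at $\theta=\infty$, and equals $c_L>1$. Substituting $y=(1+x)^{-\nu}$ in (2) shows that
$$\mathrm{p.v.}\!\int_0^{c_L}\frac{dy}{\nu(y^{-1/\nu}-1)}=0.$$
For real $z\ne0$, we have $-1<(e^z-1)^{-1}-z^{-1}<0$. Taking $z=-(\log y)/\nu$ gives $-c_L/\nu<\operatorname{li}(c_L)<0$. Both claims follow, since $\operatorname{li}$ is increasing on $(1,\infty)$.

(d) For $\theta<1$, the density of $\pi_\theta$ with respect to $\pi_0$ lies between $(1+\theta)^{-2}$ and $(1-\theta)^{-2}$. So $a(\theta)+b(\theta)$ is within constant factors of $\rho$, and Lemma 5 applies. ∎

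### A.3 Auxiliary Results

**Lemma 5.** *The function $\tau_\alpha$ is continuous with values in $(0,\infty]$. In the coordinates $(a+b,\ b/a)$, it is strictly decreasing in the first and strictly increasing in the second. Moreover,*
$$2\alpha\,\tau_\alpha(a,b)=\log\frac{\alpha}{a+b}+O(1),$$
*with a constant that depends only on $L$.*

*Proof.* By (7),
$$2\alpha\,\tau_\alpha(a,b)=\int_0^\infty\frac{1+Y(X)/X}{g(X)}\,dX.$$
Here $Y=0$ if $b=0$. Otherwise, by (8), $Y(X)$ solves
$$\log\frac XY-\int_0^X\frac{1-1/g(x)}x\,dx-\int_0^Y\frac{1/g(-y)-1}y\,dy=\log\frac ab .$$
The left side is strictly decreasing in both $Y$ and $\zeta$. Hence $Y(X)$ decreases with $\zeta$ and strictly increases with $b/a$. Since $g(X)$ strictly increases with $\zeta$, the monotonicity follows.

At $\zeta=0$, the equation reads $X(1-Y)/(Y(1+X))=a/b$. Therefore $\beta\le b/(a+b)\le\frac12$, and $\int_{-\beta}^0dx/g=O(1)$. Splitting the integral over $(0,\infty)$ at $1/\zeta$ gives
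$$-\nu\le\int_0^\infty\frac{dx}{g(x)}-\log(1+1/\zeta)\le\frac1\nu .$$
This proves the expansion, and with it continuity at $(0,0)$. Elsewhere $\beta$ is continuous, as the root of a strictly monotone continuous equation that tends to zero with $b$. Dominated convergence completes the proof. ∎

**Lemma 6.** *The function $\tilde\tau$ is continuous and nonincreasing on $[0,\infty]$, and strictly decreasing where it is finite.*

*Proof.* The measures $\pi_\theta$ are weakly continuous in $\theta$ and have no atoms at $\pm x_\rho$. The mass of the outlier tends to one as $\theta\to\infty$. So $a$ and $b$ are continuous on $[0,\infty]$.

For $\rho=0$, we have $(a,b)=((1-\theta^{-2})_+,0)$, and Lemma 5 applies directly.

Let $\rho>0$. The density of $\pi_\theta$ on $(-2,0)$ strictly decreases with $\theta$, and hence so does $b$. Next,
$$1-a-b=2\int_0^{x_\rho}\psi_\theta(x)\,\pi_0(dx),\qquad \psi_\theta(x)=\Big(1+\theta^2-\frac{\theta^2x^2}{1+\theta^2}\Big)^{-1}.$$
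For $\theta>0$ and $x\ge0$, the derivative $\partial_\theta\psi_\theta(x)$ has the sign of $x-1-\theta^2$. If $\theta>1$, it is negative throughout $[0,2]$. If $\theta<1$, it changes sign once, from negative to positive. Its integral over $[0,2]$ is then zero, because $\pi_\theta([-2,2])=1$.

In both cases the integral over $[0,x_\rho]$ is nonpositive. Thus $a+b$ is nondecreasing and $b/a$ is strictly decreasing, and Lemma 5 gives the result. ∎
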